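# Limits of Normal Mixture Rejection Sampling for the Multivariate von Mises Distribution

Claude

*Autonomous unpublished manuscript*

Mixtures of multivariate normal distributions have been suggested as envelopes for rejection sampling from the $p$-variate von Mises distribution. In this paper, we determine how many components such an envelope needs. If the concentrations are comparable to $K\ge1$ and the dependency matrix has spectral norm at most $K$, every mixture of $m$ normals has acceptance probability at most $m^{CK}e^{-cp}$. If the precision matrix is also positive definite and well conditioned, an explicit mixture with $p^2e^{O(1+p/K)}$ components has acceptance probability $e^{-O(1+p/K)}$. For independent angles with a common concentration $\kappa\to\infty$ and $p\gg\kappa\log p$, we find the exact acceptance exponent and a sharp threshold at $\log m=c^*p/\kappa$. Below it, the best acceptance probability is exponentially small in $p$. Above it, that probability tends to one when $p=o(\kappa^2)$.

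## 1. INTRODUCTION

Vectors of angles are recorded in many sciences, from the torsion angles of a protein to the angles between the dendrites of a neuron. Directional statistics[1] models them with distributions on the torus, and the multivariate von Mises distribution[2] is a standard choice. Its normalization term has no known closed form in general. Rejection sampling is therefore attractive, since it gives exact draws without that term.

Efficient rejection samplers are available on the circle[3] and for the Bingham distribution on the sphere,[4] where the acceptance probability decays only polynomially with the dimension.[5] The torus is harder. Mardia and Voss[6] gave a sampler for the case of a positive definite precision matrix, but in the high-concentration limit it accepts with probability at most $2^{-p}$. Rodriguez-Lujan et al.[7] used it only for $p\le10$ in their study of penalized estimation. They closed that study by proposing a mixture of multivariate normal distributions as a more efficient envelope in high dimension.

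The proposal is natural. A concentrated von Mises distribution is approximately normal,[8] and the univariate distribution is exactly a scale mixture of wrapped normals.[9] In this article, we show how far the proposal can be taken when the weights, means and covariance matrices are all unrestricted. We prove three results.

- If all concentrations are comparable to $K\ge1$ and the dependency matrix has spectral norm at most $K$, the acceptance probability is exponentially small in $p$ unless the mixture has $e^{\Omega(p/K)}$ components (Theorem 1).
- For well-conditioned positive definite precision matrices, the order $p/K$ is attained by an explicit sampler (Theorem 2). In this class, the number of components and the expected number of trials can both be polynomial in $p$ if and only if $p/K=O(\log p)$.
- For independent angles with a common concentration $\kappa\to\infty$ and $p\gg\kappa\log p$, the transition occurs at $\log m=c^*p/\kappa$, where $c^*>1/12$ is given by a univariate variational problem (Theorem 3).

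The approximation of a density by finite normal mixtures is well understood for univariate location mixtures under divergences such as total variation.[10] Rejection sampling instead requires domination at every point. The closest earlier work is on soft covering in information theory,[11,12] particularly its versions for Rényi divergences.[13,14] We borrow from it the random selection of components, and our exponent has a form familiar from that theory. Its exact formulas concern a fixed memoryless channel. Here the components need not be products, the target changes with $p$, and the critical rate $(\log m)/p$ tends to zero. To our knowledge, neither a lower bound for these envelopes nor a matching construction was known for the von Mises model.

The rest of the paper proceeds as follows. Section 2 defines the model and the sampling problem. Section 3 proves the lower bound, and Section 4 gives the matching sampler. Section 5 establishes the sharp threshold. Section 6 discusses the scope of the results and some open questions.

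## 2. THE MULTIVARIATE VON MISES DISTRIBUTION

### 2.1. Densities and Parameter Classes

We center all angles at their mean. The univariate von Mises density with concentration $r\ge0$ is

$$\phi_r(x)=\frac{e^{-r(1-\cos x)}}{Z_1(r)},\qquad Z_1(r)=2\pi e^{-r}I_0(r).$$

We write $\zeta(r)=Z_1(r)\sqrt{r/2\pi}$. The standard Bessel expansions[1] show that $\zeta(r)=1+1/(8r)+O(r^{-2})$ as $r\to\infty$. They also show that $-rZ_1'(r)/Z_1(r)=r(1-I_1(r)/I_0(r))$ is bounded on $[0,\infty)$.

Let $\kappa_1,\dots,\kappa_p>0$, let $\Lambda$ be a symmetric matrix with zero diagonal, and let $P=\operatorname{diag}(\kappa_1,\dots,\kappa_p)-\Lambda$ be the precision matrix. With $s=\sin\theta$ taken entrywise, the multivariate von Mises density on $[-\pi,\pi]^p$ is $f=e^{-H}/Z$, where

$$H(\theta)=\sum_j\kappa_j(1-\cos\theta_j)-\frac12s^T\Lambda s=\frac12s^TPs+\frac12\sum_j\kappa_j(1-\cos\theta_j)^2.\tag{1}$$

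We use $\|\cdot\|$ for the Euclidean and spectral norms. Fix $\alpha\in(0,1]$ and let $K\ge1$. The lower bound assumes only that

$$\alpha K\le\kappa_j\le K\ \text{ for all }j,\qquad\|\Lambda\|\le K.\tag{2}$$

The sampler assumes that

$$\alpha KI\preceq P\preceq KI.\tag{3}$$

Condition (3) implies (2). It quantifies the positive definiteness assumed in Refs. 6 and 7.

### 2.2. Rejection Sampling with Normal Mixtures

Suppose that a density $q$ on $\mathbb R^p$ satisfies $q\ge af$ on $[-\pi,\pi]^p$. A draw from $q$ is rejected if it falls outside the cube, and is otherwise kept with probability $af/q$. The output has density $f$, and the acceptance probability is $a$. We define

$$a_m=\sup\{a:\ q\ge af\text{ on }[-\pi,\pi]^p\text{ for some mixture }q\text{ of at most }m\text{ normal densities}\}.$$

If $q$ is evaluated term by term, one exact draw takes $m/a$ normal density evaluations on average.

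## 3. LOWER BOUNDS

### 3.1. Reduction to One Variable

We say that a positive density $\phi$ on $[-\pi,\pi]$ has *deficit $\Delta$ at order* $\tau\in(0,1]$ if some probability measure $Q$ on $[-\pi,\pi]$ satisfies

$$\int(g/\phi)^\tau\,dQ\le e^{-\tau\Delta}\quad\text{for every univariate normal density }g.\tag{4}$$

By Jensen's inequality, the same deficit then holds at every smaller order.

LEMMA 1. *Let $\phi^{(1)},\dots,\phi^{(d)}$ have deficit $\Delta$ at order $\tau$. If a mixture $q$ of $m$ normal densities satisfies $q(x)\ge a\prod_j\phi^{(j)}(x_j)$ on $[-\pi,\pi]^d$, then $a\le m^{1/\tau}e^{-d\Delta}$.*

*Proof.* Let $\Phi$ be the product density, and let $Q_j$ be the measure in (4) for $\phi^{(j)}$. A normal density $g$ on $\mathbb R^d$ is the product of its conditionals $g(x_j\mid x_1,\dots,x_{j-1})$, each of which is normal. Integrating from the last variable to the first gives

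$$\int(g/\Phi)^\tau\,dQ_1\cdots dQ_d\le e^{-\tau d\Delta}.$$

A mixture is at most its largest component, so $a^\tau\le\sum_{i=1}^m(g_i/\Phi)^\tau$ on the cube. Integrating this inequality proves the claim. □

### 3.2. A Variational Problem

For $b>0$, let $\mathcal W_b$ be the set of positive random variables $W$ that take finitely many values and satisfy

$$\mathbb E\,e^{-bWx^2/2}\ge e^{-b(1-\cos x)}\qquad\text{for }|x|\le\pi.\tag{5}$$

We define

$$J(b)=\inf_{W\in\mathcal W_b}\Big(-\frac12\mathbb E\log W\Big),\qquad c^*=\sup_{b>0}\,bJ(b).\tag{6}$$

The set $\mathcal W_b$ grows with $b$, by Jensen's inequality. It contains the constant $4/\pi^2$, since $1-\cos x\ge2x^2/\pi^2$. Letting $x\to0$ in (5) gives $\mathbb EW\le1$. Hence $0\le J(b)\le\log(\pi/2)$.

Let $V$ equal $1/6$ with probability $1/6$, and $7/6$ otherwise. It has mean $1$ and variance $5/36$. Let $V_k$ be the average of $k$ independent copies of $V$.

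LEMMA 2. *We have $V_k\in\mathcal W_b$ whenever $b\ge12k/5$. Moreover, $1/12<c^*<\infty$.*

*Proof.* By independence, the first claim reduces to $V\in\mathcal W_{12/5}$. Put $\varphi(u)=-\frac5{12}\log\mathbb Ee^{-12uV/5}$. We must show that $\varphi(x^2/2)\le1-\cos x$ on $[0,\pi]$.

We have $\varphi(0)=0$, $\varphi'(0)=1$ and $\varphi''(u)=-\frac{12}5t(1-t)$, where $t=(1+5e^{-12u/5})^{-1}$. For $0\le u\le\pi^2/8$, the number $t$ lies in $[1/6,5/6]$, so $\varphi''(u)\le-1/3$. Thus, for $x\le\pi/2$,

$$\varphi(x^2/2)\le x^2/2-x^4/24\le1-\cos x.$$

Keeping only the atom at $1/6$ gives $\varphi(x^2/2)\le\frac5{12}\log6+x^2/12$. This convex bound is below $1$ at $\pi/2$ and below $2$ at $\pi$. As $1-\cos x$ is concave on $[\pi/2,\pi]$, the first claim follows.

A Taylor expansion gives $-\mathbb E\log V_k=O(1/k)$. Hence $J(b)=O(1/b)$ as $b\to\infty$, and $c^*<\infty$. In the other direction, Frullani's integral reads

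$$-\frac12\log w=\int_0^\infty\big(e^{-bwx^2/2}-e^{-bx^2/2}\big)\frac{dx}x.$$

Taking expectations and using (5), we obtain

$$J(b)\ge\int_0^\infty\big(\mathbf 1_{x\le\pi}\,e^{-b(1-\cos x)}-e^{-bx^2/2}\big)\frac{dx}x=\frac1{12b}+\frac{11}{360b^2}+O(b^{-3}).$$

The last step is Laplace's method, applied with $e^{-b(1-\cos x)}=e^{-bx^2/2}(1+bx^4/24-bx^6/720+b^2x^8/1152+\cdots)$. Therefore $bJ(b)>1/12$ for large $b$. □

The next lemma turns $J$ into a deficit. Its measure $Q$ puts almost all of its mass near zero, and mass of order $1/r$ on large angles.

LEMMA 3. *Fix $b,\epsilon>0$. For all sufficiently large $r$, the density $\phi_r$ has deficit $J(b)-3\epsilon$ at order $b/r$. The measure $Q$ can be supported on $[-\pi/2,\pi]$.*

*Proof.* Write $J=J(b)$, and set

$$G(w,x)=\frac{e^{b(1-\cos x-wx^2/2)}-1}{x^2},\qquad G(w,0)=\frac{b(1-w)}2.$$

This function is continuous and bounded above on $(0,\infty)\times[0,\pi]$. Condition (5) says that $\mathbb EG(W,\cdot)\ge0$ in $C[0,\pi]$, and the constant $W=1/4$ satisfies this strictly. The Lagrange multiplier theorem for strictly feasible convex programs (Ref. 15, Section 8.3) gives a finite positive measure $\nu_0$ on $[0,\pi]$ such that

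$$\frac12\log w+\int G(w,x)\,d\nu_0(x)\le-J\qquad\text{for all }w>0.$$

Let $\omega(w)=\frac12\log w-\log(1+\epsilon w/2)$, which tends to $-\infty$ at $0$ and at $\infty$. Approximate $\nu_0$ weakly by measures $\nu_1$ of the same mass whose densities are bounded and vanish near zero. Outside a fixed compact set of values of $w$, the inequality $\omega+\int G\,d\nu_1\le-J$ is automatic. On that compact set, the integrals converge uniformly. Taking $d\nu=x^{-2}d\nu_1$, we obtain a measure with bounded density on $[0,\pi]$ such that

$$\omega(w)+\int\big(e^{b(1-\cos x-wx^2/2)}-1\big)\,d\nu(x)\le-J+\epsilon\qquad\text{for all }w>0.\tag{7}$$

Put $\tau=b/r$. Let $Q_0$ be the law $\mathcal N(0,\epsilon/r)$ reweighted by $\mathbf 1_{|x|\le\pi/2}\,e^{-b(1-\cos x)}$. The normalizing constant is at least $1-\tau\epsilon/2-o(\tau)$. Let $|\nu|$ be the mass of $\nu$, and take $Q=(1-\tau|\nu|)Q_0+\tau\nu$.

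If $g$ has mean $\xi$ and variance $1/(rw)$, then for large $r$

$$\zeta(r)^{-\tau}\int(g/\phi_r)^\tau dQ\le(1-\tau|\nu|)(1+\tau\epsilon)\,T_1+\tau T_2,\tag{8}$$

where

$$T_1=\frac{w^{\tau/2}}{\sqrt{1+\tau\epsilon w}}\exp\Big(-\frac{bw\xi^2}{2(1+\tau\epsilon w)}\Big),\qquad T_2=w^{\tau/2}\int e^{b(1-\cos x)-bw(x-\xi)^2/2}\,d\nu(x).$$

For $\tau\le1/2$ we have $(1+\epsilon w/2)^{2\tau}\le1+\tau\epsilon w$, so $T_1\le e^{\tau\omega(w)}$. Since $\nu$ has a bounded density, $T_2\le Cw^{\tau/2}\min(1,w^{-1/2})\le C$, with $C$ independent of $r,w,\xi$. Choose a compact interval $\mathcal I\subset(0,\infty)$ outside which $\omega\le-C-J$. There are three cases.

- If $w\notin\mathcal I$, the right side of (8) is at most $1-\tau(J-\epsilon)+O(\tau^2)$.
- If $w\in\mathcal I$ and $|\xi|>\tau^{1/4}$, it is at most $1-c\sqrt\tau+O(\tau)$ for some $c>0$.
- If $w\in\mathcal I$ and $|\xi|\le\tau^{1/4}$, then $T_2=\int e^{b(1-\cos x-wx^2/2)}d\nu+o(1)$. By (7), the right side is at most $1-\tau(J-2\epsilon)+o(\tau)$.

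All three estimates are uniform in $g$. Since $\zeta(r)^\tau=1+o(\tau)$, inequality (4) follows. □

### 3.3. Dependent Angles

To pass to a general dependency matrix, we use the paving theorem of Marcus, Spielman and Srivastava.[16] It states that, for every $\epsilon>0$, the indices of any symmetric matrix $\Lambda$ with zero diagonal can be partitioned into a number of sets depending only on $\epsilon$, so that $\|\Lambda_{SS}\|\le\epsilon\|\Lambda\|$ for each set $S$.

THEOREM 1. *There are constants $c,C>0$, depending only on $\alpha$, such that every multivariate von Mises distribution satisfying (2) has*

$$a_m\le m^{CK}e^{-cp}\qquad\text{for all }m\ge1.$$

*Proof.* We first claim that there are absolute constants $b_0,\Delta_0>0$ such that $\phi_r(\cdot-\xi)$ has deficit $\Delta_0$ at order $b_0/(1+r)$, for all $r\ge0$ and $|\xi|\le\pi/2$.

For large $r$, apply Lemma 3 with some $b$ for which $J(b)>0$. Reflect $Q$ if $\xi>0$, and then translate it by $\xi$. Its support stays in $[-\pi,\pi]$. For bounded $r$, take $\tau=1/2$ and let $Q$ have density $\phi_r(\cdot-\xi)$. The integral in (4) is then the Hellinger affinity. It is continuous in all parameters and smaller than $1$. It also tends to zero, uniformly in $r$ and $\xi$, when the mean and log-variance of $g$ leave compact sets. Its supremum is therefore below $1$, and the claim follows.

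Let $\delta\in(0,1/2]$ be an absolute constant, chosen below. By paving, there is a set $S$ with $|S|\ge cp$ and $\|\Lambda_{SS}\|\le\delta\alpha K$.

Suppose that $q\ge af$. At some value of $\theta_{S^c}$ in the cube, the marginal density of $q$ is at most that of $f$. Fix this value. Then

$$q(\,\cdot\mid\theta_{S^c})\ge af(\,\cdot\mid\theta_{S^c}),$$

and the left side is again a mixture of $m$ normal densities.

Let $\theta^*$ minimize $H$ over the coordinates in $S$, with $\theta_{S^c}$ fixed. Put $h=\Lambda\sin\theta^*$ and $r_j=(\kappa_j^2+h_j^2)^{1/2}$. Optimality in coordinate $j\in S$ gives $(\cos\theta_j^*,\sin\theta_j^*)=(\kappa_j,h_j)/r_j$, so $|\theta_j^*|<\pi/2$. With $d=\sin\theta_S-\sin\theta_S^*$, Equation (1) becomes

$$H(\theta)-H(\theta^*)=\sum_{j\in S}r_j\big(1-\cos(\theta_j-\theta_j^*)\big)-\frac12d^T\Lambda_{SS}d.$$

Since $d_j^2\le2(1-\cos(\theta_j-\theta_j^*))$ and $r_j\ge\alpha K$, the last term is at most $\delta$ times the sum in absolute value. Consequently,

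$$f(\theta_S\mid\theta_{S^c})\ge\prod_{j\in S}\frac{Z_1((1+\delta)r_j)}{Z_1((1-\delta)r_j)}\,\phi_{(1+\delta)r_j}(\theta_j-\theta_j^*).$$

Each ratio is at least $e^{-C_0\delta}$ for an absolute constant $C_0$, because $rZ_1'(r)/Z_1(r)$ is bounded.

As $\|h\|^2\le K^2p$, at least half of the indices in $S$ have $r_j\le C'K$, where $C'$ depends only on $\alpha$ and $\delta$. Integrate out the other indices, and apply Lemma 1 with $\tau=b_0/(1+2C'K)$. This gives

$$a\le m^{1/\tau}\exp\big(C_0\delta|S|-\Delta_0|S|/2\big).$$

The choice $\delta=\min\{1/2,\Delta_0/(4C_0)\}$ completes the proof. □

## 4. A MATCHING SAMPLER

### 4.1. Construction

In this section we assume (3), and all constants depend only on $\alpha$. We work with $x=\sqrt K\theta$, and put

$$A=P/K,\qquad Z_0=(2\pi)^{p/2}(\det A)^{-1/2},\qquad L=2/\alpha.$$

Let $M$ be a large constant and suppose that $K\ge M$. Let $N$ be the largest power of two not exceeding $\min(p,K/M)$. Split the coordinates into $k=\lceil p/N\rceil\le3+2Mp/K$ blocks of size $N$, of which the last may be shorter. Let $\varepsilon^1,\dots,\varepsilon^N$ be the orthonormal Hadamard basis of $\mathbb R^N$, whose entries are $\pm N^{-1/2}$. These vectors are truncated on a shorter block.

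For a union $U$ of blocks, let $I_U$ be the diagonal projection onto $U$. Let $g_U$ be the centered normal density with covariance $\Sigma_U=A^{-1}+2L\pi^2I_U$, and define

$$y=\Sigma_U^{-1}x,\qquad z_j=y_j^2-(\Sigma_U^{-1})_{jj}.\tag{9}$$

Since $\Sigma_U^{-1}\preceq I$, we have $z_j\ge-1$ and $y_j^2\le|z_j|+1$.

For $t\in\mathbb R^p$ with $\|t\|_\infty\le1/4$, let $g_{U,t}$ be the centered normal density proportional to $g_Ue^{\langle t,z\rangle}$. The eigenvalues $\rho_i$ of $\Sigma_U^{-1/2}\operatorname{diag}(t)\Sigma_U^{-1/2}$ satisfy $|\rho_i|\le1/4$ and $\sum_i\rho_i^2\le\|t\|^2$. The logarithm of the normalizing constant is $\sum_i(-\frac12\log(1-2\rho_i)-\rho_i)\le2\|t\|^2$. Hence

$$g_{U,t}(x)\ge g_U(x)\exp\big(\langle t,z\rangle-2\|t\|^2\big).\tag{10}$$

The envelope $q$ is the density of the vector $x$ generated by Steps 1 to 3 below. The constant $C_2$ comes from the proof of Theorem 2. The normalization term $Z$ is not used.

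ALGORITHM 1.
Input: Parameters $\kappa_1,\dots,\kappa_p,\Lambda$ satisfying (3) with $K\ge M$
Output: One exact draw from $f$
Steps:

1. Draw independently:
   (a) two uniformly random unions of blocks $U$ and $U'$
   (b) a uniform index $i\in\{1,\dots,N\}$
   (c) a uniform vector $\mathbf n\in\mathbb Z^k$ with $\|\mathbf n\|\le4\sqrt k$
   (d) an integer $h\in\{0,\dots,N-1\}$ with probability proportional to $2^{-h}$
2. Set $t_j=1/4$ on $U'$, and $t_B=hn_B\varepsilon^i$ on every other block $B$. If $\|t\|_\infty>1/4$, reset $t=0$
3. Draw $x$ from $g_{U,t}$ and set $\theta=x/\sqrt K$
4. If $\theta\in[-\pi,\pi]^p$, return it with probability $e^{-H(\theta)}/(e^{C_2k}Z_0\,q(x))$. If nothing is returned, go to Step 1

### 4.2. Properties

THEOREM 2. *Under (3), there is a mixture of at most $p^2e^{C(1+p/K)}$ centered normal densities with acceptance probability at least $e^{-C(1+p/K)}$, where $C$ depends only on $\alpha$. For $K\ge M$, it is the mixture of Algorithm 1.*

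*Proof.* If $K<M$, then $0\le H\le Cp$ and so $f\le e^{Cp}$. A single standard normal envelope suffices in this case. We assume from now on that $K\ge M$.

*Step 1: an upper bound for the target.* Fix $\theta$ and put $\beta=\alpha/150$. We have $\frac12\kappa_j(1-\cos\theta_j)^2\ge3\beta K\theta_j^4$. Let $d=\sqrt K(\theta-\sin\theta)$, so that $|d_j|\le\sqrt K|\theta_j|^3/6$. For every $y\in\mathbb R^p$,

$$\frac12(x-d)^TA(x-d)\ge\langle y,x-d\rangle-\frac12y^TA^{-1}y,\qquad y_jd_j\le\beta K\theta_j^4+L\theta_j^2y_j^2.$$

Substituting in (1) yields

$$H\ge\langle y,x\rangle-\frac12y^TA^{-1}y-L\sum_j\theta_j^2y_j^2+2\beta K\sum_j\theta_j^4.$$

Let $U$ be the union of the blocks that contain an index with $L\theta_j^2>1/8$, and let $u$ be their number. Choosing $y$ as in (9), we obtain

$$H\ge\frac12x^T\Sigma_U^{-1}x-L\sum_{j\notin U}\theta_j^2y_j^2+2\beta K\sum_j\theta_j^4.$$

Half of the last term pays for the larger covariance. Indeed, for $M$ large,

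$$\frac12\log\det(A\Sigma_U)\le\frac{Nu}2\log(1+2L\pi^2)\le\frac{\beta Ku}{64L^2}\le\beta K\sum_j\theta_j^4.$$

The other half is used coordinatewise. For $j\notin U$ and $C_1=L^2/(2\beta)$,

$$L\theta_j^2(|z_j|+1)-\beta K\theta_j^4\le\min\{|z_j|/8,\ C_1z_j^2/K\}+C_1/K.$$

Together, these inequalities give

$$e^{-H(\theta)}\le Z_0\,g_U(x)\exp\Big(\frac{C_1p}K+\sum_j\min\Big\{\frac{|z_j|}8,\frac{C_1z_j^2}K\Big\}\Big).\tag{11}$$

*Step 2: a lower bound for the envelope.* Let $U'$ be the union of the blocks with $\|z_B\|_1\ge8N$. Since $z_j\ge-1$, such a block contributes at least

$$\tfrac14(\|z_B\|_1-2N)-N/8\ge\|z_B\|_1/8$$

to the exponent in (10).

Fix $i$. Define $v=v^i\in\mathbb R^k$ by $v_B=\langle\varepsilon^i,z_B\rangle$ outside $U'$ and $v_B=0$ inside it. Then $|v_B|\le8\sqrt N$. Take $h=\lfloor\|v\|/(64\sqrt k)\rfloor$, which is less than $N$.

If $h\ge1$, obtain $\mathbf n$ by rounding each entry of $v/(32h)$ toward zero. Then $\|\mathbf n\|\le4\sqrt k$ and $\|t\|_\infty\le1/4$. The blocks outside $U'$ contribute at least

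$$\langle h\mathbf n,v\rangle-2\|h\mathbf n\|^2\ge\frac{\|v\|^2}{32}-h\sqrt k\,\|v\|-\frac{\|v\|^2}{512}\ge\frac{7\|v\|^2}{512}\ge h+\frac{\|v\|^2}{100}.$$

If $h=0$, take $\mathbf n=0$. The contribution is then $0\ge\|v\|^2/100-41k$.

The triple $(U,U',\mathbf n)$ has at most $e^{Ck}$ possible values, and $h$ has probability at least $e^{-h}/2$. Keeping one component for each $i$ gives

$$q(x)\ge e^{-Ck}g_U(x)\exp\Big(\sum_{j\in U'}\frac{|z_j|}8\Big)\,\frac1N\sum_{i=1}^Ne^{\|v^i\|^2/100}.$$

By Parseval's identity, $\sum_i\|v^i\|^2=\sum_{j\notin U'}z_j^2$. By Jensen's inequality, the last average is therefore at least $\exp(\sum_{j\notin U'}z_j^2/(100N))$. If $M\ge100C_1$, comparison with (11) shows that

$$e^{-H(\theta)}\le e^{C_2k}Z_0\,q(x)$$

for a constant $C_2$. Algorithm 1 is thus valid. It has at most $N^2e^{Ck}$ components, and its acceptance probability is $e^{-C_2k}K^{p/2}Z/Z_0$.

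*Step 3: the normalization term.* Restrict the integral for $Z$ to $[-\pi/2,\pi/2]^p$, where $1-\cos\theta_j\le s_j^2$, and substitute $s=\sin\theta$. This gives

$$\frac{K^{p/2}Z}{Z_0}\ge\mathbb E\prod_j\psi(s_j),\qquad s\sim\mathcal N(0,P^{-1}),\quad\psi(u)=\mathbf 1_{|u|\le1}\,e^{-Ku^4/2}\ge1-Ku^4.$$

Šidák's inequality[17] states that $\mathbb P(|s_j|\le u_j\text{ for all }j)\ge\prod_j\mathbb P(|s_j|\le u_j)$ for every centered normal vector. The function $\psi$ is a mixture of indicators of symmetric intervals. Hence, for $M$ large,

$$\mathbb E\prod_j\psi(s_j)\ge\prod_j\mathbb E\psi(s_j)\ge\Big(1-\frac3{\alpha^2K}\Big)^p\ge e^{-Cp/K}.\qquad□$$

COROLLARY 1. *Under (3), with constants depending only on $\alpha$,*

$$e^{cp/K}\le\inf_m\frac m{a_m}\le p^2e^{C(1+p/K)}.$$

*For fixed $\alpha$, this cost is polynomial in $p$ if and only if $p/K=O(\log p)$.*

*Proof.* The upper bound follows from Theorem 2. In Theorem 1 we may assume $CK\ge1$. Since $a_m\le1$, we get $a_m\le a_m^{1/(CK)}\le me^{-cp/(CK)}$. □

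## 5. A SHARP THRESHOLD FOR INDEPENDENT ANGLES

We now take $\Lambda=0$ and $\kappa_1=\dots=\kappa_p=\kappa$. We write $n=p/\kappa$ and consider sequences with

$$p\to\infty,\qquad\kappa\to\infty,\qquad n/\log p\to\infty.\tag{12}$$

For $\gamma>0$, define

$$\mathcal E(\gamma)=\sup_{b>0}\Big(J(b)-\frac\gamma b\Big).$$

This function is nonnegative, finite and convex, and hence continuous. It is positive exactly when $\gamma<c^*$.

### 5.1. An Optimal Random Envelope

Different points of the cube must be covered using different values of $b$. We arrange these values in a chain and move along it one coordinate at a time. A discrete intermediate value argument then finds a suitable position for each point.

LEMMA 4. *Assume (12), and fix $0<\gamma<\gamma'$. If $m\ge e^{\gamma'n}$, then*

$$a_m\ge(1-o(1))\exp\big(-p\,\mathcal E(\gamma)-Cp/\kappa^2\big),$$

*where $C$ is an absolute constant.*

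*Proof.* Write $\mathcal E=\mathcal E(\gamma)$ and fix a small $\eta\in(0,1/2)$. For $w\in(0,\infty)^p$, let $g_w$ be the centered normal density with independent coordinates of variances $1/(\kappa w_j)$. Then

$$\ell(w,\theta):=\log\frac{g_w(\theta)}{f(\theta)}=\sum_j\ell_j,\qquad\ell_j=\log\zeta(\kappa)+\frac12\log w_j+\kappa\Big(1-\cos\theta_j-\frac{w_j\theta_j^2}2\Big).$$

*Step 1: stages.* A *stage* is a pair $(b,W)$ with $0<b\le\kappa$ and $W\in\mathcal W_b$. Its parameters are

$$\tau=\frac b\kappa,\qquad\sigma=\frac{1-\tau}\tau,\qquad\delta=\frac1\tau\log\mathbb EW^{-\tau/2}-\log\zeta(\kappa).$$

Let $\rho$ be the law of $W$ reweighted by $w^{-\tau/2}$. Let $\rho^x$ be the law of $W$ reweighted by $e^{-bwx^2/2}$. By (5), the log-likelihood ratio $Y_j=\log\frac{d\rho^{\theta_j}}{d\rho}(w_j)$ is at most $\tau(\ell_j+\delta)$. Equivalently,

$$\ell_j-Y_j\ge\sigma Y_j-\delta.\tag{13}$$

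Put $M=\lfloor5\kappa/12\rfloor$. By Lemma 2, $(k\kappa/M,V_k)$ is a stage with $\tau=k/M$, for each $1\le k\le M$. We call it the $k$th *averaging stage*. The third and fourth central moments of $V_k$ are $O(k^{-2})$, so

$$\log\mathbb EV_k^{-\tau/2}=\frac{5\tau(\tau+2)}{288k}+O(\tau k^{-2}),\qquad\delta=\frac\sigma{12\kappa}+O(k^{-2}).\tag{14}$$

We mark the stage $k=M$ by a star. It has $\sigma_*=0$ and $\delta_*=O(\kappa^{-2})$.

We next construct a chain of stages, indexed by $i=0,\dots,R$ with $R\le p$, such that for large $\kappa$

$$\delta_i\le\mathcal E+\frac{(\gamma+\eta)\sigma_i}\kappa,\qquad\eta\le\sigma_{i+1}\le\sigma_i\le(1+\eta)\sigma_{i+1}.\tag{15}$$

The chain ends with the averaging stages $k_0,k_0+1,\dots,k_1$, where $k_0$ is a large constant and $k_1=\lfloor(1-\eta)M\rfloor$. These have $\sigma=(M-k)/k$, which gives the second part of (15). If $\gamma\ge1/12$, the first part follows from (14) and $\sigma/\kappa\ge\eta/(3k)$. If $\gamma<1/12$, it follows from $\mathcal E>0$ and $\delta=O(1/k)$.

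Before them we place, in increasing order of $b$, finitely many fixed stages with $b=(12k_0/5)(1+\eta/2)^{-l}$, $l=1,2,\dots$. We use enough of them that the first has $b\le\gamma/\log(\pi/2)$, and we take $W=4/\pi^2$ there. At the others, we choose $W$ with $-\frac12\mathbb E\log W\le J(b)+\eta/(2b)$. At each fixed stage, $\delta\to-\frac12\mathbb E\log W$ and $\sigma/\kappa\to1/b$. Since $J(b)\le\mathcal E+\gamma/b$, (15) holds along the whole chain.

*Step 2: the law of a component.* Let $\Pi$ give weight $1-1/p$ to $\rho_*^{\otimes p}$. It divides the remaining weight equally among the measures

$$\rho_{i+1}^{\otimes l}\otimes\rho_i^{\otimes(p-l)},\qquad0\le i<R,\quad1\le l\le p,$$

each of which receives at least $p^{-3}$. With an absolute constant $C_3$ specified in Step 4, put

$$y=\big((1+\eta)(\gamma+\eta)+2\eta\big)n,\qquad y'=\frac{y+(C_3+1)\eta n}{1-\eta}.$$

We choose $\eta$ so small that the constant $y'/n$ is below $\gamma'$. We claim that, uniformly in $\theta$,

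$$F(\theta):=\int\min\{e^{\ell(w,\theta)+p\mathcal E},\,e^{y'}\}\,d\Pi(w)\ge(1-o(1))\,e^{-Cp/\kappa^2}.\tag{16}$$

Fix $\theta$. We couple the laws $\rho^{\theta_j}$ of all stages, independently over $j$. The fixed stages use independent draws. For the averaging stages, let $\xi_{j1},\xi_{j2},\dots$ be independent, each with the law of $V$ reweighted by $e^{-(\kappa/M)v\theta_j^2/2}$. The mean $\bar\xi_{jk}$ of the first $k$ of them has the law $\rho^{\theta_j}$ of the $k$th averaging stage. At that stage,

$$Y_j=\sum_{l\le k}X_{jl}+\frac\tau2\log\bar\xi_{jk}+\log\mathbb EV_k^{-\tau/2},\tag{17}$$

where $X_{jl}$ is the log-likelihood ratio of the reweighted law of $V$ to its original law, evaluated at $\xi_{jl}$.

Write $Y_j^i$ for the value at position $i$ of the chain, and $Y^i=\sum_jY_j^i$. We have $Y_j^0=0$, because the first $W$ is constant. The values at the fixed stages, the $X_{jl}$, and the last two terms of (17) are all bounded. Hence $|Y_j^{i+1}-Y_j^i|\le C'$, with $C'$ depending only on $\gamma$ and $\eta$.

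*Step 3: the case $\mathbb P(Y^R>y)\ge1/p$.* In lexicographic order of $(i,l)$, the sums

$$Y^{i,l}=\sum_{j\le l}Y_j^{i+1}+\sum_{j>l}Y_j^i$$

move from $0$ to $Y^R$ in steps of size at most $C'$. Whenever $Y^R>y$, one of them lies in $[y,y+C']$.

Since $\mathbb Ee^{-Y_j^i}=1$, Markov's inequality gives $\mathbb P(\sum_{j>l}Y_j^i<-n)\le e^{-n}$. There are at most $p^2$ pairs $(i,l)$, and eventually $p^2e^{-n}\le1/(2p)$. So, for some deterministic pair, the event

$$y\le Y^{i,l}\le y+C',\qquad\sum_{j>l}Y_j^i\ge-n$$

has probability at least $1/(2p^3)$. Let $w$ use stage $i+1$ in its first $l$ coordinates and stage $i$ in the others. On this event, (13) and (15) give

$$\ell(w,\theta)+p\mathcal E-Y^{i,l}\ge\sigma_{i+1}y-(\sigma_i-\sigma_{i+1})n-(\gamma+\eta)\sigma_in\ge\sigma_{i+1}\eta n\ge\eta^2n.$$

Changing measure back to $\rho_{i+1}^{\otimes l}\otimes\rho_i^{\otimes(p-l)}$ introduces the factor $e^{-Y^{i,l}}$. Therefore

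$$F(\theta)\ge\frac1{2p^6}\min\{e^{\eta^2n},\,e^{y'-y-C'}\}.$$

This is eventually at least $1$, by (12).

*Step 4: the case $\mathbb P(Y^R>y)<1/p$.* Let $D=\kappa\sum_j\theta_j^4$, and let $\mu_j$ and $v_j$ be the mean and variance of $\xi_{j1}$. The law of $\xi_{j1}$ is an exponential tilt of a fixed two-point law, with a bounded parameter comparable to $\theta_j^2$. Thus, with absolute constants,

$$\mathbb EX_{j1}\ge c\theta_j^4,\qquad\operatorname{Var}X_{j1}\le C\theta_j^4,\qquad|\log\mu_j|\le C\theta_j^2.$$

Also, $\log\bar\xi_{jk}$ has mean $\log\mu_j-v_j/(2k\mu_j^2)+O(k^{-2})$ and variance $O(1/k)$. For $k\in\{k_1,M\}$, Equations (14) and (17) show that $\sum_jY_j$ has variance $O(D+n)$ and mean $\tau A+B+O(n/\kappa)$, where

$$A=M\sum_j\mathbb EX_{j1}+\frac12\sum_j\log\mu_j+\frac{5p}{288M},\qquad B=\frac{5p}{144M}-\frac1{4M}\sum_j\frac{v_j}{\mu_j^2}.$$

We choose $C_3$ so that $|B|\le C_3n$ always holds. Since $\sum_j\theta_j^2\le\sqrt{nD}$, we have $A\ge c'D-Cn$ with $c'>0$. In particular, $A\ge-Cn$, and both variances are $O(|A|+n)$.

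In the present case, Chebyshev's inequality gives $\mathbb EY^R\le y+O(\sqrt{|A|+n})$. It follows that $A=O(n)$, that both variances are $O(n)$, and that $(1-\eta)A+B\le y+o(n)$. Hence

$$\mathbb EY^*=A+B+o(n)\le\frac{y-\eta B}{1-\eta}+o(n)\le y'-\eta n+o(n).$$

A second application of Chebyshev's inequality gives $\mathbb P(Y^*\le y')\to1$, uniformly over the points $\theta$ in this case. Using (13) at the starred stage and $\mathcal E\ge0$, we conclude that

$$F(\theta)\ge(1-1/p)\,\mathbb E\min\{e^{-p\delta_*},\,e^{y'-Y^*}\}\ge(1-o(1))\,e^{-Cp/\kappa^2}.$$

This proves (16).

*Step 5: selecting the components.* Draw $m$ independent vectors $w$ from $\Pi$, and let $q$ be the average of the densities $g_w$. The integrand in (16) lies in $[0,e^{y'}]$, and $F(\theta)\ge e^{-o(n)}$. By the Chernoff bound, its sample average at a given $\theta$ falls below $(1-1/p)F(\theta)$ with probability at most

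$$\exp\Big(-\frac{mF(\theta)e^{-y'}}{2p^2}\Big)\le\exp(-e^{c''n})$$

for some $c''>0$.

A grid of mesh $p^{-3}$ in the cube has $e^{O(p\log p)}$ points. By (12) and a union bound, some choice of components succeeds at all of them. The $w_j$ lie in a fixed bounded set, so $|\partial\ell/\partial\theta_j|=O(\kappa)$. Thus $\ell$ changes by $o(1)$ between any point and its nearest grid point. We obtain $q/f\ge(1-o(1))e^{-p\mathcal E}\inf_\theta F(\theta)$ on the whole cube, as required. □

### 5.2. The Acceptance Exponent

THEOREM 3. *Let $\Lambda=0$ and let all concentrations equal $\kappa$. Assume (12), and suppose that $(\kappa\log m)/p\to\gamma\in(0,\infty)$. Then*

$$-\frac1p\log a_m\longrightarrow\mathcal E(\gamma).$$

*If $\gamma<c^*$, this limit is positive. If $\gamma>c^*$, then $a_m\ge(1-o(1))e^{-Cp/\kappa^2}$ for an absolute constant $C$, so that $a_m\to1$ when $p=o(\kappa^2)$.*

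*Proof.* For fixed $b,\epsilon>0$, Lemmas 1 and 3 eventually give

$$\log a_m\le\frac\kappa b\log m-p\,(J(b)-3\epsilon).$$

Hence $\liminf(-p^{-1}\log a_m)\ge\mathcal E(\gamma)$. Lemma 4 gives $\limsup(-p^{-1}\log a_m)\le\mathcal E(\gamma_0)$ for every $\gamma_0\in(0,\gamma)$, and $\mathcal E$ is continuous. If $\gamma>c^*$, apply Lemma 4 with $c^*$ in place of $\gamma$, and use $\mathcal E(c^*)=0$. □

Theorem 3 separates approximate from exact sampling. The squared Hellinger distance between $\phi_\kappa$ and $\mathcal N(0,1/\kappa)$ is $O(\kappa^{-2})$. For $p=\lfloor\kappa^{3/2}\rfloor$, a single normal distribution is therefore within $o(1)$ of the target in total variation. Nevertheless, for fixed $0<\epsilon<c^*$, every mixture with $e^{(c^*-\epsilon)\sqrt\kappa}$ components accepts with probability $e^{-\Omega(p)}$. Some mixture with $e^{(c^*+\epsilon)\sqrt\kappa}$ components accepts with probability $1-o(1)$.

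## 6. CONCLUSION AND FUTURE WORK

We have shown that the ratio of dimension to concentration governs the normal mixture envelopes proposed in Ref. 7. For well-conditioned positive definite precision matrices, their optimal cost is $e^{\Theta(p/K)}$ up to a factor $O(p^2)$. They remove the exponential loss of the Mardia–Voss sampler when $K$ is at least of order $p/\log p$, and they cannot reach polynomial cost below that order. For independent angles with a common large concentration, we have located the transition to first order.

The lower bounds count the components of a finite mixture. They do not restrict other envelopes, or very large mixtures whose structure allows fast evaluation; independent angles, for example, can be sampled one at a time. Nor do they cover wrapped normal components evaluated as infinite sums. The constants in Algorithm 1 have not been optimized, and we make no claim about its speed at the dimensions of current applications.

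It would be useful to evaluate $c^*$, for which we have the formula (6) but no closed form. Further questions are whether a sharp threshold persists under strong dependence, and what replaces $p/K$ when $P$ is nearly singular.
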